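\documentclass[aps,prl,notitlepage,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}{Definition}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thedefinition}{S\arabic{definition}}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\blacksquare$\par\medskip}
\newenvironment{sketch}{\par\noindent\textit{Proof sketch.} }{\hfill$\square$\par\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Unconditional separation of PEPS from finite local-depth circuits\\ with spatially local gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finite local-depth circuits (FLDC) of spatially local gates generate projected entangled pair states (PEPS) of bounded bond dimension, and so obey the area law. We prove that in two dimensions they obey two stronger laws. After averaging over positions, the entanglement per unit boundary has bounded total variation over length scales, and a conditional mutual information per unit boundary is summable over scales. PEPS can violate the second law. For large $N$ and every $2\le D\le 2^{N^{1/4}}$, we construct a site-dependent PEPS of bond dimension $D$ on a square lattice of $N$ qubits whose preparation to any constant fidelity takes $\Omega(N\log D\log N)$ nearest-neighbor qubit transmissions, the largest possible order. It therefore needs local depth $\Omega(\log D\log N)$, and bond dimension $N^{\Omega(\log D)}$ as an isometric tensor network on the same lattice with any acyclic arrow pattern. No complexity assumption is used. We also show that local depth $\Theta(\log N)$ is sufficient, and in the worst case necessary, for two-dimensional stabilizer states with a fixed area-law coefficient.
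\end{abstract}

\maketitle

\textit{Introduction.---}
Zhang, Liu, and Zhang identified the local depth, the largest number of gates acting on one qubit, as the parameter that protects a variational circuit from barren plateaus~\cite{ZLZ}. Finite local-depth circuits (FLDC) of spatially local gates, also called sequential circuits~\cite{Chen}, can create long-range entanglement while keeping the area law. Their outputs are projected entangled pair states (PEPS), and the local depth $\chi$ controls the bond dimension through $\log D=O(\chi)$. In one dimension, every matrix product state of bounded bond dimension arises in this way~\cite{Schon}. In two dimensions, FLDC contains the isometric tensor network states (isoTNS)~\cite{ZP} and the plaquette PEPS~\cite{Wei}. It thereby contains the string-net states~\cite{Soejima} and, by a recent theorem, all stabilizer states with local generators~\cite{KP}.

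The area law is obtained by counting the gates across one cut at a time. A given gate, however, lies on the boundaries of regions of all sizes. Can it supply new entanglement to all of those length scales at once? If it cannot, is a PEPS bond subject to the same restriction?

Earlier results leave these questions open. Preparing arbitrary PEPS would give the power of postselection~\cite{Schuch}, which separates PEPS from efficient circuits only under complexity assumptions. Counting produces area-law states without efficient circuits, but those states have no efficient PEPS description either~\cite{Ge}. The closest result is due to Wu \textit{et al.}~\cite{Wu}. They showed that decoupled chains along one diagonal need exponential bond dimension as an exact isoTNS with uniform arrows. That obstruction is tied to one gate order, and the same work removes it by alternating the arrows. We know of no unconditional obstruction that survives every gate order and every constant increase in resources.

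In this Letter, we answer both questions in the negative. Each gate has a bounded entropy budget that all length scales must share (Theorem~\ref{thm1}), whereas a PEPS can reuse the same bonds at logarithmically many scales (Theorem~\ref{thm2}). Converting a PEPS into a spatially local circuit can therefore cost a factor of order $\log N$, and this factor is optimal when the cost is communication. In particular, PEPS of polynomial bond dimension can require superpolynomial bond dimension as isoTNS. For two-dimensional area-law stabilizer states, logarithmic local-depth circuits (Log-LDC) are enough (Theorem~\ref{thm3}).

\textit{Basic setup.---}
We consider $N=L^2$ sites $[L]^2\subset\Z^2$, where $[L]=\{0,\dots,L-1\}$. Logarithms are base $2$. Our lower bounds hold in a model more permissive than circuits. A \emph{protocol} starts from a pure product state with any finite number of qubits at each site. It performs a fixed sequence of steps, each of which is either an arbitrary unitary at one site or a \emph{hop} of one qubit to an adjacent site. Its cost $T$ is the number of hops. It prepares $\ket\psi$ with fidelity $F=\langle\psi|\rho|\psi\rangle$, where $\rho$ is the final state of the designated physical qubits. The ancillas may end in any state.

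A two-qubit gate between adjacent sites costs two hops. A nearest-neighbor circuit on $[L]^2$ with at most $\chi$ such gates per site thus has
\begin{equation}\label{eq:Tchi}
T\le \chi N .
\end{equation}
Gates of bounded size and diameter change this by a constant factor. An isoTNS is a PEPS with acyclically oriented bonds in which each tensor is an isometry from its incoming bonds to its other legs. Applying these isometries in order is a protocol with $T\le 2N\lceil\log D'\rceil$, where $D'$ is the bond dimension.

Let $S(A)$ be the entropy of all qubits in a region $A$, ancillas included. For $z\in\Z^2$, let $A_z=z+[r]^2$, and let $B_z$ and $C_z$ be its translates by $(r,0)$ and $(2r,0)$. Define $s(0)=0$ and
\begin{align}
s(r)&=\frac1{Nr}\sum_{z\in\Z^2}S(A_z),\\
\iota(r)&=\frac1{Nr}\sum_{z\in\Z^2}I(A_z:C_z|B_z).
\end{align}
Up to constants, these are the entanglement and the conditional mutual information per unit boundary at scale $r$.

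\textit{General entropy bound.---}
Counting hops across cuts gives the area law $s(r)\le 2T/N$ for each $r$. The same budget in fact pays for all scales together.

\begin{theorem}\label{thm1}
The output of any protocol with $T$ hops satisfies
\begin{equation}\label{eq:bv}
\sum_{r\ge1}|s(r)-s(r-1)|\le \frac{2T}{N}.
\end{equation}
For any positive integers $r_j$ with $r_{j+1}\ge3r_j$, it also satisfies
\begin{equation}\label{eq:cmi}
\sum_j \iota(r_j)\le\frac{6T}{N}.
\end{equation}
\end{theorem}

\begin{sketch}
Complete proofs of all results are in the Supplemental Material. When a qubit $Q$ enters a region $R$, the entropy of the region changes by the conditional entropy $S(Q|R)\in[-1,1]$. By strong subadditivity, this quantity decreases as $R$ grows. The random rectangles bordering a given edge can be coupled so that they are nested. The effect of one hop on either sum therefore telescopes.
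\end{sketch}

For an FLDC, the area law allows each $\iota(r_j)$ to be of order $\chi$, while Eq.~\eqref{eq:cmi} requires their sum to be of order $\chi$. Entropies of single cuts have been added to bound circuit cost before~\cite{Eisert}. The gain here comes from using differences of entropies. Similar telescoping appears in Han's inequality~\cite{Han} and in priority encoding~\cite{PET}. Gaps between cut bounds and capacity also arise in classical network coding~\cite{NC}.

A simple state violates Eq.~\eqref{eq:cmi} for every fixed $\chi$. Let $\rho_j=4^j$ for $1\le j\le J$, and let $L=4^{J+1}$. Divide the sites with $x-y\equiv\rho_j/2\pmod{\rho_j}$ into cosets of $\rho_j\Z^2$, and put a Greenberger--Horne--Zeilinger (GHZ) state on each coset. An $r\times r$ square meets only $O(r)$ of these GHZ states, so the area law holds. At $r=\rho_j/2$, however, of order $r$ of them typically meet both $A_z$ and $C_z$ and skip $B_z$. Each of the $J$ scales thus contributes a constant to Eq.~\eqref{eq:cmi}.

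\textit{PEPS beyond finite local depth.---}
Wiring each of these GHZ states separately takes of order $J$ qubits per bond. Our main construction shows that a PEPS can avoid this cost for a closely related state.

\begin{theorem}\label{thm2}
There are absolute constants $c>0$ and $L_0$ such that the following holds for $L\ge L_0$ and $2\le D\le2^{\sqrt L}$. There is an open-boundary PEPS on $L\times L$ qubits, with site-dependent tensors and bond dimension at most $D$, for which every protocol reaching fidelity $F$ has
\begin{equation}\label{eq:main}
T\ge N\,(cF\log D\log N-1).
\end{equation}
Conversely, every PEPS of bond dimension $D$ on this lattice can be prepared exactly with $O(N\log D\log N)$ hops.
\end{theorem}

\begin{sketch}
Place an integer $u_i$ on each of the points $v_0,\dots,v_m$ of a lattice row. Suppose the endpoints already agree, $u_0=u_m=u$. The bonds of the row carry an integer flux, which increases by $u_i$ at each inner point. Let $h_{\rm in}$ be the flux just after $v_0$, and $h_{\rm out}$ the flux just before $v_m$. Then
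\begin{equation}\label{eq:gadget}
\begin{split}
\sum_{i=1}^{m-1}(u_i-u)^2={}&\sum_{i=1}^{m-1}u_i^2+(m-1)u_m^2\\
&-2u_mh_{\rm out}+2u_0h_{\rm in}.
\end{split}
\end{equation}
Every term on the right is visible to a single tensor. Local Boltzmann weights can therefore force all the $u_i$ to equal $u$. The endpoint $v_m$ then removes the flux $(m-1)u$, so any signal from a larger scale passes through unchanged.

We connect each GHZ set by a quadtree of such horizontal and vertical segments. After deleting a small fraction of the sites, segments of different scales never interfere, and one flux per bond serves them all. The resulting energy is quadratic in the binary digits of the variables, so it can be laid out with bond dimension $2$. We stack $\lfloor\log D\rfloor$ copies and apply Eq.~\eqref{eq:cmi}.
\end{sketch}

Enforcing a nonlocal linear constraint by a quadratic form with only local terms is an idea from Strassen's degeneration of the matrix multiplication tensor~\cite{Strassen}, akin to Behrend's use of convexity~\cite{Behrend}. Vrana and Christandl used it to distill GHZ states shared by all parties at the min-cut rate~\cite{VC}, and degenerations were applied to PEPS in Ref.~\cite{CLVW}. What we add is the restoration of the flux and its reuse at every scale, which makes the advantage over circuits unbounded.

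\begin{corollary}\label{cor}
A nearest-neighbor circuit on $[L]^2$ that prepares the PEPS of Theorem~\ref{thm2} with fidelity $F$ has $\chi\ge cF\log D\log N-1$. An isoTNS on $[L]^2$ with that fidelity, for any acyclic arrow pattern, has bond dimension
\begin{equation}
D'\ge\tfrac14\,N^{(cF/2)\log D}.
\end{equation}
\end{corollary}

Taking $D=2$ shows that spatially local FLDCs do not even approximate all PEPS of bond dimension $2$. Taking $D=N$ shows that PEPS of polynomial bond dimension are not approximated by spatially local Log-LDCs or by isoTNS of polynomial bond dimension. These examples are not computationally hard. Each is arbitrarily close to a product of GHZ states, which long-range gates prepare with local depth $2$. The obstruction lies in how their correlations are arranged in the plane.

\textit{Logarithmic local-depth circuits.---}
The upper bound in Theorem~\ref{thm2} treats computation within a site as free. For stabilizer states, a logarithm suffices even when every gate is counted. Below, $\partial A$ is the set of edges of $\Z^d$ that leave $A$.

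\begin{theorem}\label{thm3}
Fix $d\ge2$ and $\alpha\ge1$, and let $L$ be a power of two. Consider the stabilizer states on the qubits $[L]^d$ with $S(A)\le\alpha|\partial A|$ for every region $A$. Each can be prepared exactly and without ancillas by a nearest-neighbor Clifford circuit, whose layout depends only on $d$, $\alpha$, and $L$, with
\begin{equation}
\chi=\begin{cases}O(\log L),&d=2,\\ O(L^{d-2}),&d\ge3.\end{cases}
\end{equation}
For exact ancilla-free preparation by arbitrary nearest-neighbor gates, some of these states need $\chi=\Omega(\log L)$ if $d=2$ and $\chi=\Omega(L^{d-2}/\log L)$ if $d\ge3$.
\end{theorem}

\begin{sketch}
We disentangle dyadic cubes from small to large, as in nested dissection~\cite{George}. The entangled qubits of a cube fit on one face. The Clifford circuit that compresses them is executed while this face is swept through the cube, which spreads the gates evenly. The lower bounds follow from the construction of Theorem~\ref{thm2} for $d=2$, and from the counting method of Ref.~\cite{Ge} for $d\ge3$.
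\end{sketch}

In two dimensions, local generators thus give bounded cost per site~\cite{KP}, while the area law alone gives exactly $\Theta(\log N)$ in the worst case. Filling the layout of Theorem~\ref{thm3} with general two-qubit blocks gives one ansatz that contains all these two-dimensional states. Under the local $2$-design assumptions of Ref.~\cite{ZLZ}, Theorem~2 of that work shows that this ansatz has no barren plateau for local Hamiltonians. For $d\ge3$, no ancilla-free nearest-neighbor Log-LDC contains all area-law stabilizer states.

\textit{Discussion.---}
We have shown that finite local depth limits how entanglement is distributed over length scales, and that finite bond dimension does not impose the same limit. Equation~\eqref{eq:cmi} is a test that can be applied to a target state before any gate order is chosen.

The separation has several limitations. It is asymptotic, and our constants are far too weak for numerically accessible sizes. The tensors depend on the site, and their entries span a very large range. A small perturbation makes the $D=2$ example the unique ground state of a nearest-neighbor Hamiltonian on $16$-level sites, but we claim no spectral gap. Our model also excludes measurements followed by free long-range classical communication. We leave open whether the separation persists for translation-invariant PEPS, for gapped ground states, or against such measurement-assisted protocols.

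\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material}
\end{center}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\setcounter{secnumdepth}{2}

Section~\ref{sec:pre} lists the known facts that we use. Section~\ref{sec:proofs} proves the theorems of the main text. Section~\ref{sec:ext} extends the separation to ground states and to higher dimensions.

\section{Preliminaries}\label{sec:pre}

We write $S(Q|R)=S(QR)-S(R)$ and $I(A:C|B)=S(AB)+S(BC)-S(B)-S(ABC)$. The trace distance is $\frac12\|\cdot\|_1$. A \emph{GHZ product} is specified by disjoint sets of qubits, called its GHZ sets. Each set is in the state $(\ket{0\cdots0}+\ket{1\cdots1})/\sqrt2$, and all other qubits are in $\ket0$.

\begin{itemize}
\item[(F1)] \emph{Strong subadditivity}~\cite{LR}. For disjoint systems, $S(Q|RR')\le S(Q|R)\le S(Q)$ and $S(Q|R)+S(Q|R')\ge0$. The quantity $I(A:C|B)$ is nonnegative and does not increase under channels on $A$ or on $C$.

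\item[(F2)] \emph{Continuity}~\cite{Winter}. Let $\tau$ and $\omega$ be states of a classical $n$-bit register $X$ and a quantum system $B$, at trace distance at most $\epsilon\le1$. With $h_2$ the binary entropy,
\[
|S(X|B)_\tau-S(X|B)_\omega|\le\epsilon n+(1+\epsilon)h_2\!\left(\tfrac{\epsilon}{1+\epsilon}\right)\le\epsilon n+2 .
\]

\item[(F3)] \emph{Stabilizer compression}~\cite{Fattal}. For a stabilizer state and a set $A$ of qubits, a Clifford unitary on $A$ puts any prescribed $|A|-S(A)$ qubits of $A$ in the state $\ket0$.

\item[(F4)] \emph{Clifford circuits on a line}~\cite{MR}. Every $n$-qubit Clifford unitary has a Clifford circuit of depth $O(n)$ with nearest-neighbor gates on a line.
\end{itemize}

\section{Theorems and Proofs}\label{sec:proofs}

\subsection{The entropy bound}

For $a,b\ge1$, let
\begin{equation}
G(a,b)=\sum_{z\in\Z^2}S\bigl(z+[a]\times[b]\bigr).
\end{equation}
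Only finitely many terms are nonzero. The function $G$ vanishes initially and is unchanged by on-site unitaries. By definition,
\begin{equation}\label{eq:G}
Ns(r)=\frac{G(r,r)}r,\qquad N\iota(r)=\frac{2G(2r,r)-G(r,r)-G(3r,r)}{r}.
\end{equation}

\begin{lemma}\label{lem:hop}
Consider a hop of a qubit $Q$ from $v$ to $v'$. Identify a rectangle $R$ with its qubits other than $Q$. Let $f(a,b)$ be the average of $S(Q|R)$ over the translates $R$ of $[a]\times[b]$ that contain $v'$ but not $v$. Let $g(a,b)$ be the average over those that contain $v$ but not $v'$. Then:
\begin{itemize}
\item[(i)] The hop changes $G(a,b)$ by $b(f-g)$ if it is horizontal, and by $a(f-g)$ if it is vertical.
\item[(ii)] Both $f$ and $g$ are nonincreasing in each argument.
\item[(iii)] $f,g\le S(Q)\le1$ and $f+g\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry, take the hop to be horizontal. A rectangle containing both sites or neither keeps its entropy. A rectangle containing only $v'$ gains $S(Q|R)$, and one containing only $v$ loses $S(Q|R)$. There are $b$ translates of each of these two kinds. This proves (i).

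For (ii), take a uniformly random rectangle of the first kind. Adding a column on the side away from $v$ gives a uniformly random $(a+1)\times b$ rectangle of that kind. To increase $b$, let $y\in[b]$ be the height of $v'$ within the rectangle. Add a row at the bottom with probability $(y+1)/(b+1)$, and at the top otherwise. The new height equals $y'\in[b+1]$ with probability
\[
\frac1b\left(\frac{y'}{b+1}+\frac{b-y'}{b+1}\right)=\frac1{b+1},
\]
so the new rectangle is again uniform. In both cases it contains the old one, and (F1) gives the claim for $f$. The argument for $g$ is the same.

Rectangles of the two kinds lie on opposite sides of the edge and are disjoint. Hence (iii) follows from (F1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Fix a hop. Set $f(0,0)=g(0,0)=S(Q)$ and $\Phi(r)=f(r,r)+g(r,r)$. By Lemma~\ref{lem:hop}, $\Phi$ is nonincreasing with values in $[0,2]$.

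The hop adds $f(r,r)-g(r,r)$ to $Ns(r)$ for every $r\ge0$. This is a difference of two nonincreasing sequences, so its total variation is at most $\sum_{r\ge1}[\Phi(r-1)-\Phi(r)]\le2$. Summing over hops proves Eq.~\eqref{eq:bv}.

For Eq.~\eqref{eq:cmi}, write $f_i=f(ir,r)$ and $g_i=g(ir,r)$. By Eq.~\eqref{eq:G}, the hop changes $N\iota(r)$ by
\begin{equation}
\kappa(f_2-f_3)-(f_1-f_2)-\kappa(g_2-g_3)+(g_1-g_2),
\end{equation}
where $\kappa=1$ for a horizontal hop and $\kappa=3$ for a vertical one. All four differences are nonnegative. The change is therefore at most
\[
3(f_2-f_3)+(g_1-g_2)\le3[\Phi(r)-\Phi(3r)].
\]
Since $r_{j+1}\ge3r_j$, these bounds add up to at most $6$ over all $j$. Summing over hops completes the proof.
\end{proof}

\subsection{The cost of GHZ products}

The next lemma allows us to apply Eq.~\eqref{eq:cmi} at any fidelity and with arbitrary ancillas.

\begin{lemma}\label{lem:fid}
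Let $\ket\phi$ be a pure state of physical qubits and ancillas, whose physical part has fidelity $F>0$ with a GHZ product $\ket\psi$. Let $A,B,C$ be disjoint regions. If $n$ of the GHZ sets meet both $A$ and $C$ and avoid $B$, then
\[
I(A:C|B)_\phi\ge \tfrac12Fn-3 .
\]
\end{lemma}

\begin{proof}
From each of these sets, choose one qubit in $A$ and one in $C$. Measure them in the computational basis, with outcomes $X,Y\in\{0,1\}^n$. Let $\Pi$ project onto $X=Y$, let $p=\langle\phi|\Pi|\phi\rangle$, and let $e$ be the bit indicating whether $X=Y$. Let $\tau$ be the state of $XB$ conditioned on $X=Y$.

Conditioning on a classical bit lowers a conditional entropy by an amount between $0$ and $1$. Together with (F1), this gives
\begin{equation}\label{eq:flag}
I(A:C|B)\ge I(X:Y|B)\ge I(X:Y|Be)-1\ge p\,S(X|B)_\tau-1 .
\end{equation}

There is a unit vector $\ket\xi$ on the ancillas with $|\langle\psi\otimes\xi|\phi\rangle|^2=F$. Since $\Pi\ket\psi=\ket\psi$, we have $p\ge F$, and $\Pi\ket\phi/\sqrt p$ has squared overlap $F/p$ with $\ket{\psi\otimes\xi}$. The trace distance between these two states is $\sqrt{1-F/p}\le1-F/(2p)$.

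In $\ket{\psi\otimes\xi}$, the outcome $X$ is uniform and independent of $B$, because the chosen GHZ states are tensor factors that avoid $B$. There $S(X|B)=n$. Fact (F2) now gives $S(X|B)_\tau\ge Fn/(2p)-2$. Substituting this into Eq.~\eqref{eq:flag} proves the lemma.
\end{proof}

\begin{proposition}\label{prop:ghz}
Let $r_1,\dots,r_J\le L$ be positive integers with $r_{j+1}\ge3r_j$. Let $\ket\psi$ be a GHZ product on $[L]^2$, where a site may hold several qubits but at most one from each set. Suppose the sets are divided into $J$ families, and each set of family $j$ lies in a coset of $2r_j\Z^2$. Let $P_j$ count the pairs $(\mathcal G,v)$ such that $\mathcal G$ is a set of family $j$ occupying both $v$ and $v+(2r_j,0)$. Then every protocol preparing $\ket\psi$ with fidelity $F$ has
\begin{equation}\label{eq:ghz}
T\ge\frac F{12}\sum_{j=1}^Jr_jP_j-\frac{3N}{r_1}.
\end{equation}
\end{proposition}

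\begin{proof}
Fix $r=r_j$. Let $n_z$ count the pairs $(\mathcal G,v)$ of family $j$ with $v\in A_z$. For such a pair, $\mathcal G$ meets $C_z$, avoids $B_z$, and has no other site in $A_z$. Lemma~\ref{lem:fid} therefore applies with $n=n_z$.

We have $\sum_zn_z=r^2P_j$, and $n_z>0$ for at most $(L+r)^2\le4N$ values of $z$. For the other $z$ we use $I(A_z:C_z|B_z)\ge0$. Hence
\[
N\iota(r_j)\ge\tfrac12Fr_jP_j-\frac{12N}{r_j}.
\]
Sum over $j$, use $\sum_j1/r_j\le3/(2r_1)$, and apply Eq.~\eqref{eq:cmi}.
\end{proof}

\begin{definition}\label{def:class}
Let $q\ge4$ be a power of two, $\ell=q^{J+1}$, and $\rho_j=q^j$ for $1\le j\le J$. Identify $[\ell]^2$ with the torus $\Z_\ell^2$. \emph{Family $j$} is the set
\[
V_j=\{(x,y):x-y\equiv\rho_j/2 \!\!\pmod{\rho_j}\}.
\]
Its \emph{classes} are the $\rho_j$ cosets of $\rho_j\Z_\ell^2$ that it contains. A \emph{line} is a row or column of the torus.
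\end{definition}

The families are disjoint, since $x-y$ is an odd multiple of $\rho_j/2$ on $V_j$. Each class is an $n_j\times n_j$ periodic grid with $n_j=\ell/\rho_j\ge q$, and $|V_j|=\ell n_j$. Every line meets exactly one class of family $j$, in $n_j$ sites.

The example in the main text has $q=4$, $L=\ell$, and a GHZ state on each class. With $r_j=\rho_j/2$ we have $P_j\ge\frac34N/\rho_j$, so Eq.~\eqref{eq:ghz} gives $T\ge N(FJ/32-3/2)$. To check its area law, consider an $r\times r$ square. The families with $\rho_j\le4r$ have at most $16r/3$ classes in total. The other families lie on diagonals spaced by more than $2r$, so they have at most $r$ sites in the square. A connected region whose bounding box has longer side $r$ therefore has $S(A)\le7r\le4|\partial A|$. Subadditivity over connected components extends this bound to all regions.

\subsection{Construction of the PEPS}

From now on $q=2^{30}$. We first choose which sites of each class to connect, then write a local energy that connects them, and finally turn that energy into a PEPS. The torus is only a bookkeeping device, and the PEPS will have open boundaries.

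\begin{definition}\label{def:seg}
Choose a \emph{root} in a class of family $j$, and identify the class with $\Z_{n_j}^2$ so that the root is the origin. For $1\le t\le\log n_j$, tile the class by \emph{squares of order $t$}, which have side $2^t$ and corners in $2^t\Z^2$. Each square owns two \emph{segments} of order $t$, its horizontal and vertical bisectors. The top square, of order $\log n_j$, also owns two \emph{root segments} of that order, the row and column through the root.

A segment of order $t$ is a sequence $\gamma=(v_0,\dots,v_m)$ of consecutive sites of the class along a line, with $m=2^t$. It \emph{covers} the closed arc of the line from $v_0$ to $v_m$ in the positive direction. If $m=n_j$, then $v_0=v_m$ and it covers the whole line.

To \emph{remove} a square is to discard its segments and those of all squares inside it. A site of the class is \emph{lost} if it belongs to no remaining segment.
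\end{definition}

We record three elementary properties.
\begin{itemize}
\item[(P1)] Before any removal, the segments of family $j$ on a line $\lambda$ have a common order $t_j(\lambda)$. They tile $\lambda$ and overlap only at endpoints. Indeed, a row with class coordinate $b\neq0$ bisects exactly the squares of order $t$ along it, where $b$ is an odd multiple of $2^{t-1}$. The row $b=0$ is a root segment. The same holds for columns.

\item[(P2)] The endpoints of a bisector belong to root segments or to bisectors of strictly larger squares containing its square. Indeed, the boundary of a square lies in the union of the boundary and the bisectors of its parent.

\item[(P3)] The number of lost sites is at most $\sum4^t$, summed over the removed squares. Removing a top square loses all $4^t$ sites of the class. If the top square is kept, the sites of the root segments are not lost. Any other site lies on a bisector of the smallest square having it in the interior, so it can be lost only if it is interior to a removed square.
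\end{itemize}

\begin{lemma}\label{lem:prune}
One can choose roots and remove squares so that the following hold.
\begin{itemize}
\item[(i)] If $\gamma'$ and $\gamma$ are remaining segments on the same line, from families $i<j$ respectively, then $\gamma'$ covers no site of $\gamma$.
\item[(ii)] The fractions $\delta_j$ of lost sites in $V_j$ satisfy $\sum_j\delta_j\le J/7$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose the roots of all classes independently and uniformly. For a fixed line $\lambda$, the orders $t_j(\lambda)$ are independent for different $j$. By (P1), $\Pr[t_j(\lambda)=t]\le2^{1-t}$. Therefore
\begin{equation}\label{eq:moment}
\E\,2^{2t_j(\lambda)/3}\le\sum_{t\ge1}2^{1-t/3}<8 .
\end{equation}

Fix $\lambda$ and $i<j$, and put $t'=t_i(\lambda)$ and $t=t_j(\lambda)$. Either of the following removals ensures (i) for this line and this pair of families.
\begin{itemize}
\item[(a)] Remove the $n_j/2^t$ squares of family $j$ that own a segment on $\lambda$. By (P3), this adds at most $2^tn_j/|V_j|=2^t/\ell$ to $\delta_j$.
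\item[(b)] Each of the $n_j$ sites of $V_j$ on $\lambda$ is covered by exactly one segment of family $i$ on $\lambda$, because the families are disjoint. Remove the squares that own these segments. This adds at most $4^{t'}n_j/|V_i|=4^{t'}q^{i-j}/\ell$ to $\delta_i$.
\end{itemize}
For each line and pair, choose the option with the smaller bound. That bound is at most
\[
\frac1\ell\,(2^t)^{2/3}\bigl(4^{t'}q^{i-j}\bigr)^{1/3}=\frac1\ell\,2^{2t/3}\,2^{2t'/3}\,q^{-(j-i)/3}.
\]
There are $2\ell$ lines. Independence and Eq.~\eqref{eq:moment} give
\[
\E\sum_j\delta_j\le2\cdot64\sum_{i<j}q^{-(j-i)/3}\le\frac{128\,J}{2^{10}-1}<\frac J7 .
\]
Some choice of roots therefore satisfies (ii).
\end{proof}

Fix such a choice. Below, ``segment'' means a remaining segment, and $W$ is the set of sites that belong to a segment. List the segments as $\gamma_1,\dots,\gamma_K$, with the families in increasing order. Within a family, list the root segments first and then the bisectors by decreasing order. By (P2), each bisector has both endpoints on earlier segments of its class. In any initial part of the list, the segments of one class are therefore connected through shared sites.

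Let $M$ be an integer with $2^M\ge\ell$. A \emph{configuration} $(u,h)$ consists of
\begin{itemize}
\item an integer $u_v\in[2^M]$ at each site, with $u_v=0$ for $v\notin W$;
\item an integer flux $h_e$ on each torus edge, with $-2^{2M+1}\le h_e<2^{2M+1}$, and with $h_e=0$ on the edges that wrap from coordinate $\ell-1$ to $0$.
\end{itemize}
For a point $v$ of a line $\lambda$, let $h_\lambda^-(v)$ and $h_\lambda^+(v)$ be the fluxes just before and just after $v$ along $\lambda$.

A segment $\gamma=(v_0,\dots,v_m)$ on $\lambda$ places the \emph{charge} $u_{v_i}$ at $v_i$ for $0<i<m$, and the charge $-(m-1)u_{v_m}$ at $v_m$. If $u$ is constant on $\gamma$, these charges add up to zero. Let $\sigma_\lambda(v)$ be the total charge placed at $v$ by the segments on $\lambda$. It is a fixed integer multiple of $u_v$. Define
\begin{align}
E_0&=\sum_\lambda\sum_{v\in\lambda}\bigl[h_\lambda^+(v)-h_\lambda^-(v)-\sigma_\lambda(v)\bigr]^2,\\
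E_\gamma&=\sum_{i=1}^{m-1}u_{v_i}^2+(m-1)u_{v_m}^2-2u_{v_m}h_\lambda^-(v_m)+2u_{v_0}h_\lambda^+(v_0).\label{eq:Egamma}
\end{align}
Choose an integer $\Lambda\ge2$ such that $|E_\gamma|\le\Lambda-1$ for all segments and configurations, and set
\begin{equation}\label{eq:E}
E=\Lambda^KE_0+\sum_{a=1}^K\Lambda^{K-a}E_{\gamma_a}.
\end{equation}
Each monomial involves only one site and its incident edges. Thus $E=\sum_vE_v$, where $E_v$ is a quadratic polynomial in $u_v$ and the four fluxes adjacent to $v$.

\begin{lemma}\label{lem:energy}
Call $u$ \emph{aligned} if it is constant on the sites of $W$ in each class. Then $E\ge0$ on all configurations. If $u$ is aligned, exactly one $h$ gives $E(u,h)=0$. Otherwise no $h$ does.
\end{lemma}

\begin{proof}
We first prove the following claim. Suppose $E_0=0$ and $u$ is constant on every segment listed before $\gamma=(v_0,\dots,v_m)$. Then $u_{v_0}=u_{v_m}$ and
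\begin{equation}\label{eq:square}
E_\gamma=\sum_{i=1}^{m-1}(u_{v_i}-u_{v_0})^2 .
\end{equation}

For a root segment, $v_0=v_m$. For a bisector, both endpoints lie in the connected union of the earlier segments of its class. In either case $u_{v_0}=u_{v_m}$.

Let $\lambda$ be the line of $\gamma$. Since $E_0=0$, the difference $h^-_\lambda(v_m)-h^+_\lambda(v_0)$ equals the total charge on the open arc from $v_0$ to $v_m$. Consider the other segments on $\lambda$.
\begin{itemize}
\item Those of the same family have no site on this open arc, by (P1).
\item Those of later families have no site on it, by Lemma~\ref{lem:prune}(i).
\item One of an earlier family covers neither $v_0$ nor $v_m$, by Lemma~\ref{lem:prune}(i). It therefore lies entirely inside or entirely outside the arc. Its total charge is zero, because $u$ is constant on it.
\end{itemize}
Hence $h^-_\lambda(v_m)-h^+_\lambda(v_0)=\sum_{i=1}^{m-1}u_{v_i}$. Substituting into Eq.~\eqref{eq:Egamma} proves the claim.

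Now consider the integers $E_0,E_{\gamma_1},\dots,E_{\gamma_K}$. By the claim and induction along the list, they all vanish exactly when $E_0=0$ and $u$ is constant on every segment, that is, aligned. In all other cases the first nonzero one is positive. Its contribution to Eq.~\eqref{eq:E} is then at least $\Lambda^{K-a}$, where $a$ is its index, and the later terms add up to at least $-(\Lambda^{K-a}-1)$. So $E\ge1$ in those cases.

Finally, let $u$ be aligned. Every line then has total charge zero. The equations $E_0=0$, with zero flux on the wrapping edges, have a unique integer solution. On each line the positive charges add up to at most $\ell(2^M-1)<2^{2M}$. Hence $|h_e|<2^{2M}$, and the solution lies in the allowed range.
\end{proof}

By Lemma~\ref{lem:energy}, the vector
\begin{equation}\label{eq:Theta}
\ket{\Theta_\beta}=\sum_{u,h}e^{-\beta E(u,h)}\ket u
\end{equation}
tends to $\sum_{u\text{ aligned}}\ket u$ as $\beta\to\infty$. When each $u_v$ is written in binary, this limit is proportional to a GHZ product. It has one GHZ set for each class meeting $W$ and each of the $M$ digit positions.

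Superpositions with local Boltzmann weights are PEPS~\cite{VWPC}. A direct encoding of Eq.~\eqref{eq:Theta} would have bond dimension $2^{2M+2}$. Because $E$ is quadratic, a finer lattice reduces this to $2$.

\begin{lemma}\label{lem:fine}
Let $w\ge9M+8$ and $1\le k\le w$. Place digit $b\in[M]$ of $u_v$ in copy $a\in[k]$ at the site $wv+(a,b)$ of $[w\ell]^2$. Then $\ket{\Theta_\beta}^{\otimes k}$, with $\ket0$ at all other sites, is proportional to an open-boundary PEPS on qubits with bond dimension at most $2^k$.
\end{lemma}

\begin{proof}
We first describe one copy. Write each $h_e+2^{2M+1}$ in binary with $2M+2$ digits. Then $E_v$ is a quadratic polynomial in at most $M+4(2M+2)=9M+8$ bits.

Assign these bits indices in $[w]$ as follows. The digits of $u_v$ receive the indices $[M]$. Two further disjoint sets of $2M+2$ indices are used for the horizontal edges, according to the parity of their position along the row. Two more are used likewise for the vertical edges. The bits at one site then have distinct indices, and each edge bit has the same index at both ends of its edge. Unused indices, and the digits of variables that are fixed, are frozen to constants. Since $z^2=z$ for a bit, we can write
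\[
E_v=\text{const}+\sum_{a,b\in[w]}c^v_{ab}z_az_b .
\]

Replace $v$ by the patch $wv+[w]^2$. Within the patch, the bonds of row $b$ carry $z_b$ and the bonds of column $a$ carry $z_a$. The tensor at $(a,b)$ requires its horizontal bits to agree and its vertical bits to agree, and it contributes the weight $\exp(-\beta c^v_{ab}z_az_b)$. If $a=b$, it also requires the horizontal and vertical bits to be equal, and enforces any frozen value.

A bit of a horizontal edge is passed between the two patches along its row. A bit of a vertical edge is passed along its column. All other bonds between patches are trivial. Wrapping edges need no bonds, because their flux is fixed. The nonzero terms in the contraction correspond one-to-one to configurations $(u,h)$, with weight proportional to $e^{-\beta E}$.

Superimpose $k$ such networks, which gives bond dimension at most $2^k$. For $a\in[k]$ and $b\in[M]$, let the physical qubit at $(a,b)$ copy the bit $z_b$ of network $a$. Set all other physical qubits to $\ket0$.
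\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $\ell=q^{J+1}$ be the largest power of $q$ not exceeding $\sqrt L$, and set
\[
w=\lfloor L/\ell\rfloor,\qquad M=\lfloor(w-8)/9\rfloor,\qquad k=\lfloor\log D\rfloor .
\]
Then $k\le\lfloor\sqrt L\rfloor\le w$, $k\ge\frac12\log D$, and $w\ell\ge L/2$. For $L\ge L_0$ we also have $M\ge w/10$, $2^M\ge\ell$, and $J\ge(\log N)/240$.

Let $\ket{\Psi_\beta}$ be the normalized PEPS of Lemma~\ref{lem:fine}, padded with $\ket0$ to fill $[L]^2$. As $\beta\to\infty$ it tends to a GHZ product $\ket{\Psi_\infty}$. Each GHZ set that comes from family $j$ lies in a coset of $2r_j\Z^2$, where $r_j=w\rho_j/2$. Proposition~\ref{prop:ghz} therefore applies.

The set $V_j$ contains $(1-1/n_j)|V_j|$ pairs $v,\,v+(\rho_j,0)$ that do not wrap around the torus. Each lost site destroys at most two of them. Hence
\[
P_j\ge kM\,\frac{\ell^2}{\rho_j}\left(1-\frac1q-2\delta_j\right).
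\]
By Lemma~\ref{lem:prune}(ii), $\sum_j(1-1/q-2\delta_j)\ge J/2$. It follows that
\begin{equation}
\sum_jr_jP_j\ge\frac{kMw\ell^2J}{4}\ge\frac{kJN}{160}.
\end{equation}
Also $3N/r_1\le N/2$. With $c=10^{-6}$, Eq.~\eqref{eq:ghz} shows that preparing $\ket{\Psi_\infty}$ with fidelity $F'$ takes
\begin{equation}\label{eq:limit}
T\ge N\left(cF'\log D\log N-\tfrac12\right).
\end{equation}

Choose a finite $\beta$ for which $\ket{\Psi_\beta}$ is within trace distance $\epsilon=1/(2\log D\log N)$ of $\ket{\Psi_\infty}$. Fidelity $F$ with $\ket{\Psi_\beta}$ implies $F'\ge F-\epsilon$. Equation~\eqref{eq:limit} then gives Eq.~\eqref{eq:main} for the PEPS $\ket{\Psi_\beta}$.

For the converse, take any PEPS of bond dimension $D$, and pad the lattice with empty sites to a side $L'<2L$ that is a power of two. A square of side $m$ has Schmidt rank at most $D^{4m}$, and operations inside the square do not change this rank. Process the dyadic squares from small to large. After processing, the content of a square is stored in at most $4m\lceil\log D\rceil$ qubits at its lower left corner, and its other qubits are in $\ket0$. To process a square, move the stored qubits of its four children to its corner and compress them by an on-site unitary. This takes $O(m^2\log D)$ hops, so each of the $\log L'$ levels takes $O(N\log D)$ hops. At the top level the stored state is pure and can be rotated to $\ket{0\cdots0}$. Reversing the procedure prepares the PEPS.
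\end{proof}

Corollary~\ref{cor} follows by combining Eq.~\eqref{eq:main} with $T\le\chi N$ for circuits, and with $T\le2N(\log D'+1)$ for isoTNS.

\subsection{Area-law stabilizer states}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Constants in this proof depend only on $d$ and $\alpha$.

\emph{Upper bounds.} We construct a circuit that disentangles the state, and then reverse it. Let $b$ be the smallest power of two with $b\ge2\lceil2d\alpha\rceil$, and assume $L\ge b$. Divide the lattice into \emph{cells} of side $b$. With $a=\lceil2d\alpha\rceil b^{d-1}$, each cell has room for two registers of $a$ qubits. By the area law, a cube of $m^d$ cells has entropy at most $am^{d-1}$. Any Clifford operation on one cell, or on two adjacent cells, takes $O(1)$ nearest-neighbor gates inside those cells.

For $m=1,2,4,\dots$ we establish the following invariant, using only gates inside the dyadic cubes of $m^d$ cells. In each such cube, all qubits are in $\ket0$ except the first registers of the $m^{d-1}$ cells on its face $x=0$. For $m=1$ this follows from (F3).

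Suppose the invariant holds for $m$, and take a dyadic cube of $(2m)^d$ cells. No gate has crossed its boundary, so its entropy is still at most $a(2m)^{d-1}$. Its occupied registers lie in the slices $x=0$ and $x=m$. Swap those at $x=m$ along the $x$ direction into the second registers at $x=0$. This uses $O(1)$ gates per qubit. By (F3), a Clifford unitary on the $2a(2m)^{d-1}$ register qubits of this face now resets all the second registers.

Order these qubits along a path that visits each cell of the face once. By (F4), the unitary has a circuit with $O(m^{d-1})$ layers, whose gates act within one cell or on two adjacent cells. Split the layers into $2m$ consecutive groups of $O(m^{d-2})$ layers each. Execute the first group in the slice $x=0$, swap all the registers to $x=1$, execute the second group there, and continue across the cube. Finally swap the registers back to $x=0$. This establishes the invariant for $2m$, with $O(m^{d-2})$ gates per qubit.

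At the last level the entropy is zero, so the unitary can be chosen to reset both registers. Summing $O(m^{d-2})$ over the levels gives the stated local depths. Padding every subcircuit with identity gates to a fixed pattern, such as a brickwork of the maximal depth, makes the layout independent of the state.

\emph{Lower bound for $d=2$.} Take $\ket{\Psi_\infty}$ from the proof of Theorem~\ref{thm2} with $D=2$. It is a stabilizer state. As a limit of PEPS of bond dimension $2$, it has Schmidt rank at most $2^{|\partial A|}$ for every region $A$, so $S(A)\le|\partial A|$. Equations~\eqref{eq:limit} and~\eqref{eq:Tchi} give $\chi=\Omega(\log L)$.

\emph{Lower bound for $d\ge3$.} Following the embedding of Ref.~\cite{Ge}, put an arbitrary graph state on the $n=L^{d-1}$ qubits of one coordinate hyperplane, and $\ket0$ elsewhere. Each hyperplane site in $A$ lies on its own perpendicular line, and that line leaves $A$. Hence $S(A)\le|\partial A|$. There are $2^{n(n-1)/2}$ such states. Being distinct stabilizer states, they have pairwise overlaps at most $1/\sqrt2$.

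After single-qubit gates are absorbed, a circuit of local depth $\chi$ is a sequence of at most $\nu=(\chi+1)L^d$ two-qubit gates. Specifying each gate's position, and its matrix to accuracy $1/(10\nu)$, takes $O(\nu\log\nu)$ bits in total. This description fixes the output to accuracy $1/10$, so it identifies at most one of the states above. If local depth $\chi$ suffices for all of them, then $\nu\log\nu=\Omega(n^2)$. This gives $\chi=\Omega(L^{d-2}/\log L)$.
\end{proof}

\section{Ground States and Higher Dimensions}\label{sec:ext}

\emph{Unique ground states.} Take $D=2$ and add three qubits in $\ket0$ at each site of $\ket{\Psi_\beta}$. Each tensor is now a linear map from a virtual space of dimension at most $16$ to $\mathbb C^{16}$. An arbitrarily small perturbation makes all these maps injective. A PEPS with injective tensors is the unique ground state of a frustration-free nearest-neighbor Hamiltonian~\cite{Parent}.

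The normalized state depends continuously on the tensors near any nonzero PEPS. By enlarging $\beta$ and taking the perturbation small, we can keep it within trace distance $\epsilon$ of $\ket{\Psi_\infty}\otimes\ket{0\cdots0}$. Treating the added qubits as ancillas, Eq.~\eqref{eq:limit} shows that this ground state also satisfies Eq.~\eqref{eq:main} with $D=2$. This argument gives no lower bound on the spectral gap.

\emph{Higher dimensions.} For $d>2$, stack $L^{d-2}$ copies of $\ket{\Psi_\beta}$, with $\beta$ large enough that the whole stack is within trace distance $\epsilon$ of its limit. The stack is a PEPS of bond dimension at most $D$ on $[L]^d$. Merging all sites that share their first two coordinates turns any $d$-dimensional protocol into a two-dimensional one with no more hops. In Proposition~\ref{prop:ghz}, each $P_j$ is then multiplied by $L^{d-2}$. At constant fidelity we obtain $T=\Omega(L^d\log D\log L)$. The lower bound $\chi=\Omega(\log D\log L)$ therefore holds in every fixed dimension $d\ge2$, for the same range of $D$.

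\end{document}
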